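\documentclass[aps,pre,twocolumn,letterpaper,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\LS}{Szil\'{a}rd}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Work, one-particle entropy and optimal partitions in a generalized \LS\ engine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a \LS\ engine in which $N$ classical ideal gas particles, initially in equilibrium, are divided among $q$ partitions and counted without error, after which the pressure is equalized quasi-statically at temperature $T$. Song \textit{et al.} showed that the average work is $Nk_BT$ times the mutual information between one particle's position and the counts. We prove this identity without evaluating either side, by following the entropy of a tagged particle. We also give short proofs of properties of the optimal wall placement which they inferred from plots. An optimum is either symmetric, or has one large and $q-1$ equal small partitions. If $N^\star(q)$ is the smallest particle number with an asymmetric optimum, then all optima are asymmetric above it, and the best particle number satisfies $\hat N(q)<N^\star(q)$. As $q\to\infty$, $\hat N/q$ and $N^\star/q$ have the same limit, which corrects the value previously reported for the latter.
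\end{abstract}

\maketitle

\section{Introduction}
Maxwell's demon \cite{maxwell} raised the question of what knowledge about molecules is worth in terms of work. \LS\ \cite{szilard} answered it for one molecule in a box divided in half: knowing which half is occupied allows one to draw $k_BT\ln2$ from a heat bath. His engine remains the basic example in the thermodynamics of information \cite{parrondo}.

With several molecules, moving the walls converts only part of the acquired information into work. For one wall, Kim and Kim \cite{kim} computed the work and interpreted it as a difference of binary entropies, and Pal and Jayannavar \cite{pal} observed that the best wall position leaves the center as particles are added. Song, Still, D\'iaz Hern\'andez Rojas, P\'erez Castillo and Marsili \cite{song} treated $N$ particles and $q$ partitions. Their main result identifies the useful information as $N$ times what the counts reveal about a single particle. Later, Touzo \textit{et al.} \cite{touzo} wrote the work as a log-likelihood ratio, and Kolchinsky and Wolpert \cite{kw} obtained the single-particle information as an upper bound on work, within a general theory of constrained protocols.

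Here we give a simpler proof of the main result of Ref.~\cite{song}, under the same assumptions, for every $N$, every $q$ and every placement of the walls. It takes one paragraph, in Sec.~\ref{sec:proof}. In Sec.~\ref{sec:opt} we turn to the best placement. The analysis of this problem in Ref.~\cite{song} uses an integral representation of the logarithm, and takes the decisive properties from plots. We replace these steps by two elementary formulas, and treat first one wall, then $q$ partitions. Limits are taken in the Appendix.

\section{Work and mutual information}
The engine of Ref.~\cite{song} is a box of length $L$ and unit cross section, in contact with a bath at temperature $T$. It holds $N\ge1$ classical non-interacting particles, whose longitudinal positions are initially independent and uniform. One cycle has four steps:
\begin{enumerate}
\item Walls are inserted at prescribed places, at no cost, creating $q\ge2$ partitions.
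\item The numbers of particles $\bm k=(k_1,\dots,k_q)$ in the partitions are recorded.
\item The walls move quasi-statically until the pressure is uniform. A partition of current length $\ell_i$ has pressure $P_i=k_BTk_i/\ell_i$. Empty partitions do no work and shrink to zero length.
\item The walls are removed, at no cost.
\end{enumerate}
Let $X$ be the initial position of a tagged particle and $\bm K$ the random vector of counts. We write $H$ for differential entropy in nats, and $I[X,\bm K]=H[X]-H[X|\bm K]$ for the mutual information \cite{cover}.

\subsection{Extracted work and the entropy of one particle}
\label{sec:proof}
Fix the counts $\bm k$. Throughout step 3, the tagged particle lies in partition $i$ with probability $k_i/N$, by symmetry, and is uniform within it. Its probability density is therefore proportional to the local pressure, and its entropy is $h=\sum_i(k_i/N)\ln\ell_i+\text{const}$, where the sum is over occupied partitions. Hence
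\begin{equation}
dW=\sum_iP_i\,d\ell_i=Nk_BT\,dh .
\label{eq:dW}
\end{equation}
At the start, $h=H[X|\bm K=\bm k]$. At the end the pressure is uniform, so the density is uniform and $h=H[X]$. Thus $W(\bm k)=Nk_BT\,(H[X]-H[X|\bm K=\bm k])$, and averaging over $\bm k$ gives the main result of Ref.~\cite{song},
\begin{equation}
\av{W}=Nk_BT\,I[X,\bm K].
\label{eq:main}
\end{equation}

\subsection{Discussion}
The original derivation is itself short. It solves for the final lengths, integrates the work in each partition, evaluates the mutual information separately, and compares the two sums. None of these calculations is needed above. Equation~\eqref{eq:dW} is the textbook relation $dW=T\,dS$ for an isothermal ideal gas, and reading the work as an entropy change is familiar from Refs.~\cite{kim,parrondo}. The observation that shortens the proof is that equalizing the pressure returns each particle to its distribution before the measurement. The engine stops exactly when the counts say nothing more about where any one particle is.

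\section{Maximizing the work over the wall positions}
\label{sec:opt}
From now on $k_BT=L=1$, and $\bm p=(p_1,\dots,p_q)$ denotes the initial lengths. The tagged particle has initial density $k_i/(Np_i)$ in partition $i$, so $W(\bm k)=\sum_ik_i\ln[k_i/(Np_i)]$. The average work is therefore
\begin{equation}
\cW_N(\bm p)=\sum_{i=1}^qf_N(p_i),\quad f_N(t)=\av{\phi(k)}_N-\phi(Nt).
\label{eq:f}
\end{equation}
Here $\phi(x)=x\ln x$, $\phi(0)=0$, and $\av{\cdot}_m$ is the average over a binomial variable $k$ with $m$ trials and success probability $t$. We allow zero lengths, so that $\cI_q(N)=\max_{\bm p}\cW_N(\bm p)$ is attained by compactness.

We need two formulas for $f_N$. Both come from the standard rules for binomial averages, or Bernstein polynomials \cite{lorentz},
\begin{align}
\frac{d}{dt}\av{g(k)}_m&=m\av{g(k+1)-g(k)}_{m-1},\label{eq:rule1}\\
\av{k\,g(k)}_m&=mt\av{g(k+1)}_{m-1}.\label{eq:rule2}
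\end{align}

The first formula gives the curvature. Let $N\ge2$. Using Eq.~\eqref{eq:rule1} twice and then Eq.~\eqref{eq:rule2}, we find $tf_N''(t)=N\av{c_k}_{N-1}$, where $c_0=-1$ and, for $k\ge1$,
\begin{equation}
\begin{split}
c_k&=k\,[\phi(k+1)-2\phi(k)+\phi(k-1)]-1\\
&=\int_0^1(1-s)\left[\frac{k}{k+s}+\frac{k}{k-s}\right]ds-1>0 .
\end{split}
\end{equation}
The inequality holds because the last bracket exceeds $2$. Writing out the average,
\begin{equation}
\begin{split}
f_N''(t)&=\frac{N(1-t)^{N-1}}{t}\,R_N(t),\\
R_N(t)&=-1+\sum_{k=1}^{N-1}\binom{N-1}{k}c_k\left(\frac{t}{1-t}\right)^k .
\end{split}
\label{eq:curv}
\end{equation}
On $(0,1)$, $R_N$ increases strictly from $-1$ to $+\infty$, so it has a single zero $t_N$. Hence $f_N$ is strictly concave on $[0,t_N]$ and strictly convex on $[t_N,1]$. Keeping only the term $k=1$ of the sum, with $c_1=2\ln2-1>1/3$, gives
\begin{equation}
t_N<\frac{3}{N+2}.
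\label{eq:tN}
\end{equation}

The second formula gives the effect of adding a particle. The new particle falls in a partition of length $t$ with probability $t$, so by Eq.~\eqref{eq:rule1},
\begin{equation*}
\av{\phi}_N-\av{\phi}_{N-1}=t\av{\phi(k+1)-\phi(k)}_{N-1}=\frac tN\frac{d\av{\phi}_N}{dt}.
\end{equation*}
Moreover, $\phi(Nt)-\phi((N-1)t)$ and $(t/N)\,d\phi(Nt)/dt$ both equal $t\ln t$ up to a multiple of $t$. Thus $f_N-f_{N-1}-tf_N'/N$ is a multiple of $t$. The multiple is fixed by $f_N(1)=f_{N-1}(1)=0$, and for $N\ge2$ we obtain
\begin{equation}
f_N(t)-f_{N-1}(t)=\frac tN\left[f_N'(t)-f_N'(1)\right].
\label{eq:add}
\end{equation}

\subsection{Optimal position of a single wall}
Take $\bm p=(p,1-p)$. For $N\le3$, Eq.~\eqref{eq:f} reads
\begin{equation}
\cW_N=-N[\phi(p)+\phi(1-p)]-\gamma_N\,p(1-p),
\end{equation}
with $\gamma_1=0$, $\gamma_2=4\ln2$ and $\gamma_3=3\ln(27/4)$. The second derivative is at most $2\gamma_N-4N<0$, so $p=1/2$ is the unique optimum. For $N\ge4$, Eq.~\eqref{eq:tN} gives $t_N<1/2$, so $p=1/2$ is a strict local minimum. The central wall is thus optimal exactly when $N\le3$, as seen numerically in Ref.~\cite{song}.

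\subsection{Optimal lengths of $q$ partitions}
\label{sec:q}
For $N=1$, the function $f_1(t)=-t\ln t$ is strictly concave, and the only optimum is the symmetric one, $p_i=1/q$. For $N\ge2$ we use an argument known in the theory of elementary inequalities as the ``$n-1$ equal values'' principle (see Ref.~\cite{cirtoaje} for a related method). Its second step is the stability argument of Ref.~\cite{song}.

First, $f_N'$ is finite on $(0,1]$ and tends to $+\infty$ at $0$. At an optimum all lengths are therefore positive, and all the $f_N'(p_i)$ are equal. Second, at most one length exceeds $t_N$, since by strict convexity two such lengths could be moved apart with a gain. Third, the remaining lengths coincide, since $f_N'$ is strictly decreasing on $(0,t_N]$. We conclude that \emph{every optimum is either symmetric or, up to order, of the form}
\begin{equation}
\bm p=(a,\dots,a,b),\qquad 0<a\le t_N<b<1 .
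\label{eq:shape}
\end{equation}

Let $N^\star(q)$ be the smallest $N$ with an asymmetric optimum. By the second step, a symmetric optimum requires $1/q\le t_N$, so Eq.~\eqref{eq:tN} gives
\begin{equation}
2\le N^\star(q)\le3q-2 .
\label{eq:Nstar}
\end{equation}

We next show that the symmetric configuration never becomes optimal again. Fix $0<a<1/q<b$ with $(q-1)a+b=1$, and let
\begin{equation}
D_N=(q-1)f_N(a)+f_N(b)-qf_N(1/q)
\end{equation}
be the advantage of $(a,\dots,a,b)$ over the symmetric configuration. The tent function $\mu(t)=\min\{(q-1)(t-a),\,b-t\}$ vanishes at $a$ and $b$ and peaks at $1/q$. With all integrals taken over $[a,b]$,
\begin{equation}
D_N=-\int\mu'f_N'\,dt=\int\mu f_N''\,dt .
\end{equation}
For $N\ge2$, differentiating Eq.~\eqref{eq:add} gives $Nf_{N-1}'=(N-1)f_N'-tf_N''+f_N'(1)$. Multiplying by $-\mu'$ and integrating,
\begin{equation}
ND_{N-1}=(N-1)D_N+\int t\mu'f_N''\,dt .
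\label{eq:Drec}
\end{equation}
Put $w=N\mu(1-t)^{N-1}/t$ and $\eta=t\mu'/\mu$. By Eq.~\eqref{eq:curv}, $D_N=\int wR_N$, and the last term of Eq.~\eqref{eq:Drec} is $\int w\eta R_N$. The function $\eta$ equals $t/(t-a)$ to the left of $1/q$ and $-t/(b-t)$ to the right, so it is strictly decreasing, while $R_N$ is strictly increasing. Integrating $[\eta(s)-\eta(t)][R_N(s)-R_N(t)]<0$ against $w(s)w(t)$ gives Chebyshev's inequality \cite{hlp},
\begin{equation}
\int w\eta R_N<\bar\eta\,D_N,\qquad\bar\eta=\frac{\int w\eta}{\int w}.
\end{equation}
Here $w\eta=N\mu'(1-t)^{N-1}$ is bounded, and integration by parts shows that $\int w\eta=N(N-1)\int\mu(1-t)^{N-2}>0$. Therefore
\begin{equation}
ND_{N-1}<(N-1+\bar\eta)\,D_N,\qquad\bar\eta>0,
\end{equation}
and $D_{N-1}\ge0$ implies $D_N>0$. Apply this repeatedly to an asymmetric optimum at $N^\star$. It follows that \emph{the symmetric configuration is the unique optimum for $N<N^\star(q)$, and is not optimal for any $N>N^\star(q)$}. A tie at $N^\star$ itself is not excluded.

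Finally, we optimize over the particle number. For $N\ge N^\star$, choose an optimum of the form \eqref{eq:shape}. All the $f_N'(p_i)$ equal $f_N'(b)$, so summing Eq.~\eqref{eq:add} over the partitions gives
\begin{equation}
\cW_N(\bm p)-\cW_{N-1}(\bm p)=\frac{f_N'(b)-f_N'(1)}{N}<0,
\end{equation}
because $f_N$ is strictly convex on $[b,1]$. An asymmetric optimum is thus always improved by removing a particle, and $\cI_q(N)<\cI_q(N-1)$ for all $N\ge N^\star$. Consequently, \emph{the work attains a maximum over $N$ and $\bm p$, only at the symmetric configuration, and every maximizing particle number satisfies}
\begin{equation}
\hat N(q)<N^\star(q).
\label{eq:hat}
\end{equation}
This is the statement in the abstract of Ref.~\cite{song}. In Sec.~III\,B of that paper, $N^\star$ denotes instead the last particle number with a symmetric optimum. With that convention our argument gives $\hat N\le N^\star$, and we do not prove the strict inequality seen in its plots.

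The limits of many particles or many partitions are governed by
\begin{equation}
\cF(n)=\sum_{k\ge0}e^{-n}\frac{n^k}{k!}\,\phi(k)-\phi(n).
\end{equation}
We show in the Appendix that $\cF$ has a unique maximizer $\hat n$ and a unique inflection point $n_0>\hat n$, and that
\begin{align}
\lim_{N\to\infty}\cI_q(N)&=(q-1)\cF(\hat n),\label{eq:lim1}\\
\lim_{q\to\infty}\frac{\cI_q(\hat N(q))}{q}&=\cF(\hat n),\label{eq:lim2}\\
\lim_{q\to\infty}\frac{\hat N(q)}{q}&=\lim_{q\to\infty}\frac{N^\star(q)}{q}=\hat n .\label{eq:lim3}
\end{align}
Numerically, $\hat n\simeq1.338$ and $\cF(\hat n)\simeq0.8371$ bits \cite{song}, while Eq.~\eqref{eq:Fcurv} gives $n_0\simeq2.1803$. No proof here uses these decimal values.

Reference~\cite{song} reports $N^\star\simeq2.1803\,q$ for large $q$. That coefficient matches $n_0$, which marks where the symmetric configuration ceases to be a \emph{local} maximum. By Eq.~\eqref{eq:lim3}, it ceases to be the \emph{global} maximum earlier: once there are many partitions, it pays to give up one of them to hold the surplus particles.

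\section{Conclusions}
In the ideal, quasi-static engine with exact counts, the work is $Nk_BT$ times the entropy gained by one particle, and pressure equalization restores that particle's original distribution. These two facts prove the identity between work and mutual information.

The optimization rests on two further facts, Eqs.~\eqref{eq:curv} and \eqref{eq:add}. The first fixes the shape of an optimum. Together they show that the symmetry is broken once and for all as $N$ grows, and that the best engine is found before this happens.

\appendix
\section{Limits of large $N$ and large $q$}
Write $\cF_N(n)=f_N(n/N)=\av{k\ln(k/n)}_N$, with $t=n/N$. Convexity of $\phi$ and the bound $\ln x\le x-1$ give
\begin{equation}
0\le\cF_N(n)\le\frac{\mathrm{Var}(k)}{n}=1-\frac nN .
\label{eq:bound}
\end{equation}
If $N\to\infty$ and $n_N\to n\in[0,\infty)$, the binomial probabilities tend to the Poisson ones and are at most $n_N^k/k!$. By dominated convergence, $\cF_N(n_N)\to\cF(n)$. In particular, $0\le\cF\le1$.

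Poisson averages obey $d\av{g}/dn=\av{g(k+1)-g(k)}$ and $\av{kg(k)}=n\av{g(k+1)}$. As in Eq.~\eqref{eq:curv}, it follows that
\begin{equation}
\cF''(n)=\frac{e^{-n}}{n}\Big(-1+\sum_{k\ge1}c_k\frac{n^k}{k!}\Big).
\label{eq:Fcurv}
\end{equation}
This changes sign once, at a point $n_0$. On $[n_0,\infty)$, $\cF$ is strictly convex and bounded, so $\cF'<0$ there. On $(0,n_0]$ it is strictly concave, with $\cF'(0^+)=+\infty$. Hence $\cF$ has a unique maximizer $\hat n$, with $0<\hat n<n_0$ and $\cF(\hat n)>0$.

Whenever $N\ge(q-1)\hat n$, we may give $q-1$ partitions the length $\hat n/N$. Since $f_N\ge0$, this shows that
\begin{equation}
\cI_q(N)\ge(q-1)\cF_N(\hat n).
\label{eq:trial}
\end{equation}

Let $N\to\infty$ at fixed $q$. An optimum has the form \eqref{eq:shape}, with $Na<3$ by Eq.~\eqref{eq:tN}. By Eq.~\eqref{eq:bound}, $0\le f_N(b)\le(q-1)a\to0$. Along any subsequence with $Na\to n$, we thus have $\cI_q(N)\to(q-1)\cF(n)$, and Eq.~\eqref{eq:trial} forces $n=\hat n$. This proves Eq.~\eqref{eq:lim1}.

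Now let $q\to\infty$, and put $M=\lceil\hat nq\rceil$. The optimum at $\hat N$ is symmetric, so
\begin{equation}
\frac{\cI_q(\hat N)}{q}=\cF_{\hat N}(\hat N/q)\ge\cF_M(M/q)\to\cF(\hat n).
\label{eq:compare}
\end{equation}
The symmetric configuration has $W(\bm k)\le N\ln q$, so Eq.~\eqref{eq:compare} requires $\hat N\to\infty$. Also $\hat N/q<3$, by Eqs.~\eqref{eq:Nstar} and \eqref{eq:hat}. Every limit point $n$ of $\hat N/q$ then satisfies $\cF(n)\ge\cF(\hat n)$, and so equals $\hat n$. This gives Eq.~\eqref{eq:lim2} and the first limit in Eq.~\eqref{eq:lim3}.

For the second limit, take $N=N^\star-1\ge\hat N$, where the optimum is still symmetric. Every limit point $n$ of $N/q$ lies in $[\hat n,3]$. If $n>\hat n$, then Eq.~\eqref{eq:trial} eventually applies along the corresponding subsequence, and reads $q\cF_N(N/q)\ge(q-1)\cF_N(\hat n)$. In the limit, $\cF(n)\ge\cF(\hat n)$, contradicting the uniqueness of $\hat n$. Hence $N^\star/q\to\hat n$.

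\end{document}
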